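\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\calA{{\mathcal A}}
\def\calI{{\mathcal I}}
\def\calR{{\mathcal R}}
\def\DD{{\mathbb D}}
\def\CC{{\mathbb C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\jsc}{sc}

\title[Zolotarev's Problem for Fractional Powers]
{Zolotarev's Problem for the Fractional Powers $\calA^{-\alpha}$, $0<\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider schemes that solve $\calA_h^\alpha u_h=f_h$, $0<\alpha<1$, by $m$
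shifted linear solves, where $\calA_h$ is symmetric and positive definite with
spectrum in a known interval. This leads to the rational function of type
$(m,m)$ with the least relative deviation from $\lambda^{-\alpha}$ on that
interval. Zolotarev found it for $\alpha=1/2$. For other exponents it is
computed by nonlinear iterations. We prove that, for every $\alpha\in(0,1)$,
every $m$ and every interval, its poles and zeros are exactly the images of
those of the diagonal Pad\'e approximant under a conformal map of an explicit
domain. A simplification of this domain gives a closed formula. It is
Zolotarev's formula, with equally spaced angles replaced by the angles of the
zeros of a Jacobi polynomial. Its error is of order $\sin(\pi\alpha)e^{-L}$ for
an explicit $L$, provided that $L$ exceeds an absolute constant. In that case
the error is within a factor $1+O(L^{-1})$ of the best one, and each pole and
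zero is within a factor $1+O(L^{-2})$ of the optimal one, uniformly in
$\alpha$, $m$ and the condition number.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problem formulation}
Fractional powers of elliptic operators serve as models for anomalous diffusion
and other long-range effects. Their numerical treatment is surveyed in
\cite{BBNOS,HLM}. Let $\calA$ be the operator in $L^2(\Omega)$ defined by a
symmetric, bounded and coercive second order form on $H^1_0(\Omega)$. Let
$\calA_h$ be its Galerkin approximation on a finite element space $V_h$, and let
$\pi_h$ be the $L^2$-projection onto $V_h$. The solution of $\calA^\alpha u=f$,
$0<\alpha<1$, is approximated by
\begin{equation}\label{algebraic}
u_h=\calA_h^{-\alpha}\pi_hf .
\end{equation}
We assume that the spectrum of $\calA_h$ lies in $[\delta,\kappa\delta]$ with
$\delta>0$ and $\kappa>1$.

The usual methods for \eqref{algebraic} replace $\calA_h^{-\alpha}$ by
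$\delta^{-\alpha}r(\calA_h/\delta)$ with a rational function $r$, see
\cite{Hof20}. Each pole of $r$ costs one shifted solve. Let $\calR_m$, $m\ge1$,
be the set of quotients of real polynomials of degree at most $m$. For $r$ finite
and positive on $[1,\kappa]$, we set
\begin{equation}\label{problem}
d(r)=\max_{1\le\lambda\le\kappa}\big|\log(\lambda^\alpha r(\lambda))\big|,
\qquad E_m=\inf_{r\in\calR_m}d(r).
\end{equation}
This is the problem of best relative approximation. Indeed, if $r$ attains $E_m$,
then $r/\cosh E_m$ minimizes $\max|1-\lambda^\alpha r|$, and the minimum is
$\tanh E_m$.

For $\alpha=1/2$, the problem was solved in elliptic functions by Zolotarev in
1877 \cite{Zol,Akh}. No corresponding formula has been available for other
exponents; see \cite[Section 3]{Gaw}, and \cite{Ken} for the same need in lattice
field theory. Best approximants are computed by the Remez algorithm, whose
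sensitivity is discussed in \cite{HLM}, or by other nonlinear iterations
\cite{Hof21}.

Much more is known about the size of the error than about the approximant. Sharp
asymptotics are given in \cite{Apt} for classes of analytic functions, and by
Stahl \cite{Sta93,Sta03} for the absolute error of $x^\alpha$ on $[0,1]$. In the
latter case, the asymptotic distribution of the poles is found in \cite{SS}.
Beckermann, Bisch and Luce \cite{BBL} give explicit interpolation points for
which the rational interpolant of any Markov function has a relative error
essentially at most twice that of Zolotarev. Its poles still have to be computed
from the interpolation conditions. Our aim is to find the poles and zeros
themselves.

\subsection{The idea of the method}
Our starting point is the time stepping scheme of Duan, Lazarov and Pasciak
\cite{DLP}, which builds on a method of Vabishchevich \cite{Vab}. Let
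$p\in\calR_m$ be the diagonal Pad\'e approximant to $\lambda^{-\alpha}$ at
$\lambda=1$. In scalar form, the scheme uses a mesh in time to write $\lambda$ as
a product of factors $\lambda_l$ close to $1$, and then sets
\begin{equation}\label{split}
\lambda^{-\alpha}=\prod_l\lambda_l^{-\alpha}\approx\prod_lp(\lambda_l).
\end{equation}
The factors are M\"obius functions of $\lambda$, so every time step costs $m$
solves.

We keep \eqref{split} and change the factorization. Let $K$ and $K'$ be the
complete elliptic integrals for the modulus $k=\sqrt{1-1/\kappa}$, and let
$\jsc=\sn/\cn$ have the same modulus. We set
\begin{equation}\label{param}
\ell=\pi K'/K,\qquad q=e^{-\ell},\qquad n=2m+1,\qquad L=n\ell .
\end{equation}
The map $\kappa\mapsto q$ is an increasing bijection of $(1,\infty)$ onto
$(0,1)$, and the standard bound for the Gr\"otzsch modulus \cite[Chapter II]{LV}
gives
\begin{equation}\label{ellbound}
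\ell\ge\pi^2/\log(16\kappa).
\end{equation}
With $z=e^{i\pi u/K}$, Jacobi's product formula \cite{Akh} reads
\begin{equation}\label{jacobi}
\Lambda(z):=-\jsc^2u=\sqrt\kappa\prod_{l\in\mathbb Z}\Lambda_0(q^{2l}z),
\qquad \Lambda_0(z)=\Big(\frac{1-z}{1+z}\Big)^2 .
\end{equation}
This splits $\lambda=\Lambda(z)$ into infinitely many factors which are not
rational in $\lambda$. Nevertheless, the product of all their Pad\'e approximants
is a rational function of $\lambda$ of degree $m$. Thus infinitely many Pad\'e
steps can be taken for the price of one.

\subsection{Our contributions}
Let $\cos\theta_j$, $0<\theta_1<\dots<\theta_m<\pi$, be the zeros of the Jacobi
polynomial $P_m^{(-\alpha,\alpha)}$. The function produced by this factorization
is
\begin{equation}\label{formula}
R(\lambda)=\kappa^{-(m+\alpha)/2}\prod_{j=1}^m\frac{a_j\lambda+\kappa}{\lambda+a_j},
\qquad a_j=\jsc^2\Big(\frac{K\theta_j}{\pi}\Big).
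\end{equation}
For $\alpha=1/2$, we have $\theta_j=(2j-1)\pi/n$ and \eqref{formula} is
Zolotarev's formula. We prove three results for $0<\alpha<1$. Throughout, $C$,
$L_0$ and the constants in $O(\cdot)$ are absolute. In particular, they do not
depend on $\alpha$, $m$ or $\kappa$.

First, the closed formula is asymptotically best (Theorem \ref{t:closed}):
\[
E_m\le d(R)\le(1+C/L)\,E_m\qquad\hbox{for }L\ge L_0 .
\]

Second, we solve \eqref{problem} exactly, for all $m$ and $\kappa$, in terms of a
conformal map (Theorem \ref{t:best}). The points where the logarithmic Pad\'e
error lies in $[-\eps,\eps]$ form a star with $2n$ arms. The conformal modulus of
its complement determines the value of $\kappa$ for which $E_m=\eps$. The map of
this complement onto an annulus moves the angles $\theta_j$ to angles
$\theta_j^*$, and \eqref{formula} with these angles is the best approximant. For a
prescribed error, the nonlinear problem \eqref{problem} is thereby reduced to one
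linear Dirichlet problem.

Third, the closed formula locates every optimal shift $a_j^*$ (Theorem
\ref{t:poles}):
\[
|\theta_j^*-\theta_j|\le\frac C{nL},\qquad
\Big|\frac{a_j^*}{a_j}-1\Big|\le\frac C{L^2}\qquad\hbox{for }L\ge L_0 .
\]
The first bound is a fraction $O(1/L)$ of the mean distance between the angles.

Section \ref{FEM} applies these results to \eqref{algebraic}, and shows that $R$
is also asymptotically best for a class of non-hermitian operators.

Several of our tools have precedents. The link between Pad\'e approximants of
powers and Gauss--Jacobi rules is classical and is used in \cite{AN,DLP}. Elliptic
changes of variable and conformally transplanted quadrature rules appear in
\cite{HHT,HT}. The identity behind \eqref{formula} is a multiplicative relative of
the Faber transform, which also preserves the degree of a rational function
\cite{Ell}. The map $M$ of Section \ref{pade} occurs, in another variable, in
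\cite[(3.7)]{Sta93}. The description of extremal polynomials by conformal maps is
surveyed in \cite{EY}. To our knowledge, formula \eqref{formula} for
$\alpha\ne1/2$ and the exact passage from the Pad\'e approximant to the best one
are new.

\section{Pad\'e approximations}\label{pade}

In this section we study the Pad\'e error in the whole slit plane
$\CC\setminus(-\infty,0]$. The function $\Lambda_0$ maps the unit disc $\DD$
conformally onto this domain. It takes the upper half disc $\DD_+$ to the lower
half plane. We use the variables
\[
\lambda=\Lambda_0(z),\qquad y=\frac{1+\lambda}{1-\lambda}=\frac{z+z^{-1}}2,
\]
and write $x_j=\cos\theta_j$ and $\sigma=\sin\pi\alpha$. Define
\begin{equation}\label{pg}
\begin{aligned}
p(\lambda)&=\prod_{j=1}^m\frac{y+x_j}{y-x_j},\\
g(z)&=-\log(\lambda^\alpha p(\lambda))
=2\alpha\log\frac{1+z}{1-z}+\sum_{j=1}^m\log\frac{1-2x_jz+z^2}{1+2x_jz+z^2}.
\end{aligned}
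\end{equation}
The function $g$ is analytic in $\DD$, odd, and real on $(-1,1)$. We also set
\[
c=2\sigma\gamma,\qquad
\gamma=\frac{\Gamma(m+1+\alpha)\Gamma(m+1-\alpha)}{\Gamma(m+\frac32)\Gamma(m+\frac12)}
=\prod_{j>m}\frac{j^2-1/4}{j^2-\alpha^2}.
\]
Summing $\frac14(j^2-\frac14)^{-1}$ and $\frac34(j^2-1)^{-1}$ over $j>m$, we find
\begin{equation}\label{gamma}
-1/(2n)\le\log\gamma\le2/n .
\end{equation}

\begin{proposition}\label{p1}
\begin{enumerate}
\item[(a)] The function $p$ is the diagonal Pad\'e approximant to
$\lambda^{-\alpha}$ at $1$, and
$\theta_1<\pi-\theta_m<\theta_2<\pi-\theta_{m-1}<\dots<\theta_m<\pi-\theta_1$.
\item[(b)] The Taylor series of $g$ starts with $cz^n$. Neither $g$ nor $g'$
vanishes in $\DD\setminus\{0\}$.
\item[(c)] The function $g$ maps $\DD_+$ into the strip
$\Sigma=\{\pi(\alpha-1)<\im w<\pi\alpha\}$. As $z\in\DD_+$ tends to a point of the
unit circle, either $|\re g|\to\infty$ or $g$ tends to a point of
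$\partial\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu(x)=\frac\sigma\pi(1-x)^{-\alpha}(1+x)^\alpha$ and
$J(x)=\prod_j(x-x_j)$. In the formula
$\lambda^{-\alpha}=\frac\sigma\pi\int_0^\infty t^{-\alpha}(\lambda+t)^{-1}dt$,
subtract the value at $\lambda=1$ and substitute $t=(1-x)/(1+x)$. This gives
\[
\lambda^{-\alpha}=1+\int_{-1}^1\frac{\mu(x)}{y-x}\,dx .
\]
The Gauss rule for $\mu$ has the nodes $x_j$ and weights $\mu_j>0$. Put
$\tilde p(y)=1+\sum_j\mu_j/(y-x_j)$. The rule is exact for the polynomial
$x\mapsto(J(y)^2-J(x)^2)/(y-x)$, so
\begin{equation}\label{gauss}
\lambda^{-\alpha}-\tilde p(y)=\frac1{J(y)^2}\int_{-1}^1\frac{J(x)^2\mu(x)}{y-x}\,dx .
\end{equation}
The right hand side vanishes to order $n$ at $y=\infty$. Hence $\tilde p$ is the
Pad\'e approximant. The change $y\mapsto-y$ corresponds to
$\lambda\mapsto1/\lambda$, so $\tilde p(y)\tilde p(-y)-1$ also vanishes to order
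$n$ at infinity. Its degree is at most $2m$, and therefore it is zero. Thus
$\tilde p$ has the zeros $-x_j$ and coincides with $p$. Since $\mu_j>0$, there is
a zero between any two consecutive poles and one to the left of all poles. This
proves (a).

By \eqref{gauss}, the leading coefficient of $g$ is $2^n\int J^2\mu\,dx$. The
formula for the norm of a Jacobi polynomial \cite[(4.3.3), (4.21.6)]{Sze} shows
that it equals $c$. The integral in \eqref{gauss} is nonzero for finite
$y\notin[-1,1]$, as the integrand has imaginary part (for real $y$, real part) of
one sign. So $g$ has no other zero. The derivative
$\alpha/\lambda+p'/p$ has a numerator of degree at most $2m$ and a zero of order
$2m$ at $\lambda=1$. So $g'$ has no other zero either.

On the upper half of the circle, $\re g$ is infinite at $z=\pm1$ and at the zeros
and poles of $p$. At the other points, $\arg\lambda=-\pi$, and $\arg p\in\{0,\pi\}$
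by (a). Hence $\im g\in\{\pi\alpha,\pi(\alpha-1)\}$ there. As $\im g$ is bounded
and vanishes on the diameter, (c) follows from the maximum principle.
\end{proof}

Note that $|\im w|\ge\sigma$ on $\partial\Sigma$. The function
\[
M(w)=\frac{\sinh(w/2)}{\sin(\pi\alpha+iw/2)}
\]
is a M\"obius function of $e^w$, has modulus one on $\partial\Sigma$, and vanishes
at $0$. It therefore maps $\Sigma$ conformally onto $\DD$. The growth theorem for
convex maps \cite[Section 2.5]{Dur}, applied to $M^{-1}/(2\sigma)$, gives
\begin{equation}\label{growth}
\frac{2\sigma|M(w)|}{1+|M(w)|}\le|w|\le\frac{2\sigma|M(w)|}{1-|M(w)|},
\qquad w\in\Sigma .
\end{equation}
We define
\[
\zeta(z)=M(g(z)),\qquad \omega(z)=\frac1n\re\frac{1+z^2}{1-z^2},\qquad
L(z)=n\log\frac1{|z|},
\]
so that
\begin{equation}\label{omega}
0\le\omega(z)\le\frac1n\coth\frac{L(z)}n\le\frac1n+\frac1{L(z)} .
\end{equation}
For $\alpha=1/2$, we have $\zeta=z^n$. The next proposition shows that $|\zeta|$
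stays close to $|z|^n$ for all $\alpha$.

\begin{proposition}\label{p2}
For $z\in\DD$ with $\im z\ge0$,
\begin{equation}\label{zeta}
-6\,\omega(z)\le\log|\zeta(z)/z^n|\le4\,\omega(z).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{p1}, $\log|\zeta/z^n|$ is harmonic in $\DD_+$, continuous on
its closure, zero on the circular arc and even on the diameter. Since $\omega$ is
harmonic and nonnegative, it suffices to treat $z=e^{-\xi}$, $\xi>0$. We write
$T=n\xi$ and $\chi=\coth\xi$. Then $\omega=\chi/n\ge\max\{1/n,1/T\}$.

By \cite[(4.24.2)]{Sze}, the positive increasing functions
\[
u_\pm(\xi)=\hbox{const}\cdot\sqrt{\sinh\xi}\;\big(\tanh\tfrac\xi2\big)^{\pm\alpha}
P_m^{(\pm\alpha,\mp\alpha)}(\cosh\xi)
\]
(for $u_-$ we assert and use only positivity) solve
\[
u''=(n^2/4+V)u,\qquad V=(\alpha^2-1/4)/\sinh^2\xi .
\]
We choose the common constant so that $e^{-T/2}u_\pm\to1$ as $\xi\to\infty$. By
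\eqref{pg}, $u_-/u_+=e^g$. Define $u_0$ and $\eta$ by
$u_--u_+=cu_0=ce^{-T/2}\eta$. Proposition \ref{p1}(b) shows that $\eta>0$, and
that $\eta\to1$ and $\eta'\to0$ at infinity. From $\eta''-n\eta'=V\eta$ we get
\begin{equation}\label{volterra}
\eta(\xi)=1+\frac1n\int_\xi^\infty(1-e^{-n(t-\xi)})V\eta\,dt,\qquad
\eta'(\xi)=-\int_\xi^\infty e^{-n(t-\xi)}V\eta\,dt .
\end{equation}
Set $B=u_+/u_0=c/(e^g-1)>0$. The Wronskian $u_+'u_0-u_+u_0'$ equals $n$, so
$B'=ne^T\eta^{-2}$. Moreover,
\[
|\zeta|^{-2}=1+\frac{\sigma^2}{\sinh^2(g/2)}=1+2\sigma\frac B\gamma+\frac{B^2}{\gamma^2},
\]
and hence
\begin{equation}\label{zB}
B/\gamma\le|\zeta|^{-1}\le1+B/\gamma .
\end{equation}

We first bound $B$ from below. Since $V\le\frac34\sinh^{-2}\xi$, Gronwall's
inequality applied to \eqref{volterra} gives $\eta\le\exp(3(\chi-1)/(4n))$. Let
\[
B_0=\exp\Big(T-\frac{3(\chi-1)}{2n}-\frac{2\chi}n\Big).
\]
Using $\chi'=1-\chi^2$ and $1+t^2\le e^t$ for $t\ge0$, we find
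\[
B_0'\le nB_0(1+4\chi^2/n^2)\le nB_0e^{2\chi/n}\le B' .
\]
As $B_0\to0$ for $\xi\to0$, it follows that $B\ge B_0$. With \eqref{gamma}, this
gives $\log(B/\gamma)\ge T-4\chi/n$, which is the upper bound in \eqref{zeta}.

We next bound $B$ from above. If $V\ge0$, then $\eta\ge1$ and $\eta'\le0$. If
$V\le0$, then $\eta\le1$ and $|V|\le1/(4\xi^2)$. In both cases \eqref{volterra}
yields
\[
\eta\ge1-1/(4T),\qquad \eta'\le n/(4T^2).
\]
Since $u_+'>0$, the Wronskian gives
$n\ge-u_+u_0'=Be^{-T}\eta\,(n\eta/2-\eta')$. At $T=2$ we obtain
$B\le\frac{64}{21}e^2$, and so $1+B\le\frac72e^2$. For $T\ge2$,
\[
\frac{dB}{dT}=e^T\eta^{-2}\le e^T\Big(1+\frac1T\Big)
\le\frac d{dT}\Big[e^T\Big(1+\frac5T\Big)\Big].
\]
Thus $1+B\le e^T(1+5/T)\le e^{T+5/T}$ for $T\ge2$. The last bound also holds for
$T<2$, because $B$ increases and $\frac72e^2<e^4<e^{T+5/T}$. By \eqref{gamma} and
\eqref{zB}, $|\zeta|^{-1}\le e^{T+6\chi/n}$, and the proof is complete.
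\end{proof}

\begin{corollary}\label{c:circle}
If $L(z)\ge6$, then $\big|\log|g(z)/(cz^n)|\big|\le C/L(z)$.
\end{corollary}

\begin{proof}
The function $H=\log|g/(2\sigma z^n)|$ is harmonic in $\DD$ and symmetric about the
real axis. We have to bound $H(z)-H(0)$. If $|z|\ge e^{-2}$, then $L(z)\le2n$, so
$\omega\le3/L(z)$ and $|\zeta|\le e^{2-L(z)}$. Now \eqref{growth} and \eqref{zeta}
give $|H(z)|\le C/L(z)$. In particular $|H|\le C/n$ on the circle $|z|=e^{-2}$,
and hence inside it. This settles the case $|z|\ge e^{-2}$. For $|z|<e^{-2}$, the
Schwarz lemma for harmonic functions gives $|H(z)-H(0)|\le C|z|/n\le C/L(z)$.
\end{proof}

\section{The product schemes and their analysis}

We recall the classical properties of the function $\Lambda$ in \eqref{jacobi},
see \cite{Akh}. It is an elliptic function of order two, with
\[
\Lambda(q^2z)=\Lambda(1/z)=\Lambda(z),\qquad \Lambda(-z)=\kappa/\Lambda(z).
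\]
It maps the annulus $q<|z|<1$ conformally onto
$\CC\setminus((-\infty,0]\cup[1,\kappa])$, taking the upper half of the annulus to
the lower half plane. On each boundary circle it identifies conjugate points:
\[
\Lambda(e^{i\theta})=-\jsc^2(K\theta/\pi),\qquad
\Lambda(qe^{i\theta})=\dn^{-2}(K\theta/\pi)\in[1,\kappa].
\]

\subsection{The scheme in closed form}
Let $b_j=\kappa/a_{m+1-j}$, so that the zeros of $R$ are the $-b_j$. By
Proposition \ref{p1}(a), $a_1<b_1<\dots<a_m<b_m$. The following algorithm computes
$U_m=\delta^{-\alpha}R(\calA_h/\delta)v$.

\begin{algorithm}\label{alg}
Set $U_0=\delta^{-\alpha}R(0)v$. For $j=1,\dots,m$, set
\[
U_j=\frac{a_j}{b_j}\,U_{j-1}
+\Big(1-\frac{a_j}{b_j}\Big)\Big(\calI+\frac{\calA_h}{a_j\delta}\Big)^{-1}U_{j-1}.
\]
\end{algorithm}

Each step requires one symmetric positive definite solve and is a contraction.

\begin{theorem}\label{t:closed}
For $q\le|z|<1$ and $\lambda=\Lambda(z)$, the function \eqref{formula} satisfies
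\begin{equation}\label{series}
-\log(\lambda^\alpha R(\lambda))=\sum_{l=0}^\infty\big[g(q^{2l}z)+g(q^{2l+2}/z)\big].
\end{equation}
If $\tau:=\exp(-L+4n^{-1}\coth\ell)<1$, then
\begin{equation}\label{explicit}
d(R)\le4\sin(\pi\alpha)\,\tau/(1-\tau)^2 .
\end{equation}
If $L\ge L_0$, then
\begin{equation}\label{sharp}
2ce^{-L}(1-C/L)\le E_m\le d(R)\le2ce^{-L}(1+C/L).
\end{equation}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{product}
R(\Lambda(z))=\kappa^{-\alpha/2}\prod_{l\in\mathbb Z}p(\Lambda_0(q^{2l}z)).
\end{equation}
The rational function $p\circ\Lambda_0$ equals $1$ at $0$ and at $\infty$, so the
product converges to a meromorphic function on $\CC\setminus\{0\}$. Both sides are
invariant under $z\mapsto q^2z$. Both have exactly the simple poles
$q^{2l}e^{\pm i\theta_j}$ and the simple zeros $-q^{2l}e^{\pm i\theta_j}$. Their
quotient is therefore constant. At $z=iq$, the numbers $\Lambda_0(q^{2l}z)$ with
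indices $l$ and $-l-1$ are reciprocal. Hence $\Lambda(iq)=\sqrt\kappa$ and, since
$p(\lambda)p(1/\lambda)=1$, the product in \eqref{product} equals $1$. As
$R(\sqrt\kappa)=\kappa^{-\alpha/2}$, the constant is $1$.

Now take logarithms in \eqref{jacobi} and \eqref{product}, and use
$\Lambda_0(z)=\Lambda_0(1/z)$ for $l<0$. This gives \eqref{series}. The branches
agree because all terms are continuous on $q\le|z|<1$ and real at $z=q$.

Denote the left hand side of \eqref{series} by $F(\lambda)$, and let $G$ be the
maximum of $|g|$ on $|z|=q$. On this circle, $F=2\sum_{l\ge0}\re g(q^{2l}z)$, and
$|g(q^{2l}z)|\le q^{2nl}G$ by the Schwarz lemma. Thus
\begin{equation}\label{first}
|F(\Lambda(z))-2\re g(z)|\le2Gq^{2n}/(1-q^{2n}),\qquad|z|=q,
\end{equation}
and $d(R)\le2G/(1-q^{2n})$. By \eqref{growth}, \eqref{omega} and \eqref{zeta},
$G\le2\sigma\tau/(1-\tau)$. Since $q^{2n}\le\tau$, we obtain \eqref{explicit}.
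Corollary \ref{c:circle} gives $|g|=ce^{-L}(1+O(1/L))$ on $|z|=q$, and with it the
upper bound in \eqref{sharp}.

By Proposition \ref{p1}(b), a continuous argument of $g(qe^{i\theta})$ passes from
$0$ to $n\pi$ as $\theta$ goes from $0$ to $\pi$. Consider the first points at
which it takes the values $0,\pi,\dots,n\pi$. They give $2m+2$ increasing points
of $[1,\kappa]$. By \eqref{first}, $F$ alternates in sign at these points, with
modulus at least $2ce^{-L}(1-C/L)$. If $r\in\calR_m$ had $d(r)$ below this number,
then $r-R$ would change sign $2m+1$ times. This is impossible, as its numerator
has degree at most $2m$.
\end{proof}

\subsection{The best scheme}
For $\eps>0$, define
\[
S_\eps=\{z\in\DD:\ g(z)\in[-\eps,\eps]\}.
\]
This set is compact, by Proposition \ref{p1}(c) and symmetry. There are $2n$ arcs
leaving the origin on which $g$ is real. As $g$ has no other critical point, they
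continue without meeting until $g=\pm\eps$. Conversely, for $z\in S_\eps$ the
segment from $g(z)$ to $0$ lifts to a path from $z$ to the only zero of $g$. Hence
$S_\eps$ is a star with $2n$ analytic arms, and $\DD\setminus S_\eps$ is doubly
connected.

Consequently, there are a unique $q=q(\eps)\in(0,1)$ and a unique conformal map
\[
Y:\{q<|z|<1\}\to\DD\setminus S_\eps
\]
that preserves the unit circle and has $Y(1)=1$. It extends continuously to
$|z|=q$ and, by reflection, analytically to $q<|z|<1/q$. The star is invariant under
$z\mapsto\bar z$ and $z\mapsto-z$. Since the conformal automorphisms of an annulus
that preserve its outer circle are rotations, we have
\begin{equation}\label{symm}
Y(\bar z)=\overline{Y(z)},\qquad Y(-z)=-Y(z),\qquad Y(1/z)=1/Y(z).
\end{equation}
In particular, $Y$ maps the upper half of the annulus into $\DD_+$. We write
$Y(e^{i\theta})=e^{i\Theta(\theta)}$, where $\Theta$ is an increasing
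diffeomorphism of $[0,\pi]$.

The stars increase strictly and continuously with $\eps$. They shrink to a point
as $\eps\to0$, and they exhaust $(-1,1)$ as $\eps\to\infty$. By the monotonicity
and continuity of the modulus of a ring domain \cite[Chapter I]{LV},
$\eps\mapsto q(\eps)$ is a bijection of $(0,\infty)$ onto $(0,1)$.

\begin{theorem}\label{t:best}
Let $0<\alpha<1$, $m\ge1$ and $\kappa>1$. Let $\eps$ be the number for which
$q(\eps)$ is the $q$ of \eqref{param}, and put $\theta_j^*=\Theta^{-1}(\theta_j)$.
Then $E_m=\eps$, and the unique minimizer in \eqref{problem} is
\begin{equation}\label{best}
R^*(\lambda)=\kappa^{-(m+\alpha)/2}\prod_{j=1}^m\frac{a_j^*\lambda+\kappa}{\lambda+a_j^*},
\qquad a_j^*=\jsc^2\Big(\frac{K\theta_j^*}\pi\Big).
\end{equation}
Its error is $-\log(\lambda^\alpha R^*(\lambda))=g(Y(z))$ for $\lambda=\Lambda(z)$,
$q\le|z|<1$.
\end{theorem}

\begin{proof}
Define $F$ on $\CC\setminus((-\infty,0]\cup[1,\kappa])$ by $F(\Lambda(z))=g(Y(z))$.
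Its limits on the two sides of $[1,\kappa]$ are $g(Y(qe^{\pm i\theta}))$. These
numbers lie in $[-\eps,\eps]$ and are conjugate by \eqref{symm}, so they are equal.
By Morera's theorem, $F$ is analytic in $\CC\setminus(-\infty,0]$. It is real on
$(0,\infty)$, and
\begin{equation}\label{preimage}
F^{-1}([-\eps,\eps])=[1,\kappa].
\end{equation}

We claim that $r=\lambda^{-\alpha}e^{-F}$ is rational. It is analytic and nonzero
in the slit plane. For $z$ in the annulus, $\Lambda_0(Y(z))$ and $\Lambda(z)$ are
both positive or lie on the same side of the real axis. Hence, with principal
branches,
\begin{equation}\label{rY}
r(\Lambda(z))=\Big(\frac{\Lambda_0(Y(z))}{\Lambda(z)}\Big)^{\alpha}p(\Lambda_0(Y(z))).
\end{equation}
The quotient in parentheses is analytic near the unit circle and positive on it,
because the double zeros at $1$ and the double poles at $-1$ cancel. The right hand
side of \eqref{rY} is thus meromorphic near the circle. By \eqref{symm}, it is
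invariant under $z\mapsto1/z$. It is therefore a meromorphic function of $\lambda$
near $[-\infty,0]$, end points included. This proves the claim.

By \eqref{rY} and \eqref{symm}, the poles of $r$ are the $-a_j^*$ and its zeros are
the $-\kappa/a_j^*$, all simple. Since $g\circ Y$ is odd,
$F(\kappa/\lambda)=-F(\lambda)$, and so $r(\sqrt\kappa)=\kappa^{-\alpha/2}$. Hence
$r=R^*$ and $d(R^*)\le\eps$.

It remains to show that $F$ equioscillates. On a circle in the annulus, $g\circ Y$
has winding number $n$. So $F$ has $n$ zeros in $[1,\kappa]$. At a point where
$|F|<\eps$, we have $F'\ne0$, for otherwise $F$ would take values in
$(-\eps,\eps)$ at nearby nonreal points, contrary to \eqref{preimage}. The zeros
are therefore simple, and $|F|=\eps$ at the extremum between any two consecutive
zeros. By \eqref{preimage} and continuity, $|F|=\eps$ also at $1$ and at $\kappa$.
Thus $F$ takes the values $\pm\eps$ alternately at $2m+2$ points. If
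$\tilde r\in\calR_m$ and $d(\tilde r)\le\eps$, the numerator of $\tilde r-R^*$ is
alternately $\ge0$ and $\le0$ at these points. Its degree is at most $2m$, so it
vanishes.
\end{proof}

\begin{remark}
Only the Dirichlet problem in $\DD\setminus S_\eps$ with data $1$ on the star and
$0$ on the circle is needed to evaluate \eqref{best}. Its total flux is
$2\pi/\ell$, and its flux through the arc from $1$ to $e^{i\theta_j}$ is
$\theta_j^*/\ell$. Formula \eqref{formula} results from replacing the star by a
disc. For $\alpha=1/2$, we have $g=\log\frac{1+z^n}{1-z^n}$, so the arms are equal,
straight and equally spaced. Symmetry then gives $\theta_j^*=\theta_j$, which is
Zolotarev's theorem.
\end{remark}

\subsection{Comparison of the two schemes}

\begin{theorem}\label{t:poles}
If $L\ge L_0$, then for $j=1,\dots,m$,
\[
|\theta_j^*-\theta_j|\le\frac C{nL}\qquad\hbox{and}\qquad
\Big|\frac{a_j^*}{a_j}-1\Big|\le\frac C{L^2}.
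\]
\end{theorem}

\begin{proof}
By \eqref{sharp} and \eqref{gamma},
$\eps=E_m=2ce^{-L}(1+O(1/L))=O(\sigma e^{-L})$. We shall prove that
\begin{equation}\label{Theta}
|\Theta(\theta)-\theta|\le CL^{-2}\min\{\ell,\theta,\pi-\theta\},
\qquad0\le\theta\le\pi .
\end{equation}

\emph{Step 1: the derivative of $\Theta$.}
On the circle $L(z)=L-1$, Corollary \ref{c:circle} gives $|g|>\eps$. As the star is
connected, it follows that $L(z)>L-1$ on $S_\eps$. For $w\notin[-\eps,\eps]$, let
\[
D(w)=\re\log\tfrac12\big(1+\sqrt{1-\eps^2/w^2}\big),
\]
with principal branches. Then $D\ge-\log2$, and $D(w)=O(\eps^2/|w|^2)$ for
$|w|\ge2\eps$. The function $D(w)+\log|w|$ extends continuously to $\CC$. It is at
most $\log(|w|+\eps)$, and it equals $\log(\eps/2)$ on $[-\eps,\eps]$.

Writing $Y=Y(z)$, we consider in the annulus the harmonic function
\begin{equation}\label{N}
\begin{aligned}
N(z)&=n\log|Y/z|+D(g(Y))\\
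&=\log|Y^n/g(Y)|+\big[D(g(Y))+\log|g(Y)|\big]+L(z).
\end{aligned}
\end{equation}
On $|z|=q$, the second line and Corollary \ref{c:circle} give
$N=\log(\eps/(2c))+L+O(1/L)=O(1/L)$. As $|z|\to1$, we have
$\liminf|g(Y)|\ge\sigma$, so the first line gives $\limsup|N|=O(e^{-2L})$. By the
maximum principle,
\begin{equation}\label{Nbound}
N=O(1/L)\qquad\hbox{in }q\le|z|<1 .
\end{equation}

Now let $|z|=\sqrt q$. The first line of \eqref{N} gives $L(Y)\ge L/2-1$. So
Corollary \ref{c:circle} applies at $Y$, and the second line gives
$|g(Y)|+\eps\ge\frac12ce^{-L/2}$. Hence $D(g(Y))=O(e^{-L})$ and
$n\log|Y/z|=O(1/L)$ on this circle. The last function vanishes on $|z|=1$, so
\[
\big|n\log|Y/z|\big|\le\frac C{L\ell}\log\frac1{|z|},\qquad\sqrt q\le|z|\le1 .
\]
Taking the normal derivative on the unit circle, we obtain
\begin{equation}\label{deriv}
|\Theta'-1|\le C/L^2 .
\end{equation}
This proves \eqref{Theta} if $\ell\ge1$, and also if $\theta\notin[\ell,\pi-\ell]$.
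In Steps 2 and 3 we assume that $\ell<1$, and show that the error in
\eqref{deriv} does not accumulate along the thin annulus.

\emph{Step 2: a replacement for $D$.}
Let $\Phi$ map $\DD\setminus M([-\eps,\eps])$ conformally onto an annulus with radii
$\varrho<1$ and $1$, preserving the unit circle. Then
$\psi(t)=\log(\Phi(t)/t)$ is single valued. We claim that
\begin{equation}\label{psi}
\re\psi(M(w))-D(w)=O(e^{-L}),\qquad w\in\Sigma\setminus[-\eps,\eps].
\end{equation}
At the boundary of $\Sigma$, including infinity, this difference is $O(e^{-2L})$.
On $[-\eps,\eps]$ it equals $\log(2\varrho/\eps)+\log|w/M(w)|$, which by
\eqref{growth} is a constant plus $O(e^{-L})$. Transplanted to the annulus by
$\Phi\circ M$, the difference is the real part of a single valued analytic
function. Its means over concentric circles are therefore equal. So the constant is
$O(e^{-L})$, and \eqref{psi} follows from the maximum principle.

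By \eqref{growth} and \eqref{psi}, $\re\psi(t)=O(e^{-L})$ for $\frac12\le|t|\le1$.
Since $\re\psi=0$ on $|t|=1$, its normal derivative there is $O(e^{-L})$. Hence
$\im\psi$ varies by $O(e^{-L})$ on the unit circle.

\emph{Step 3: the interval $[\ell,\pi-\ell]$.}
On the upper half of the annulus, define
\[
\Psi(z)=n\log(Y/z)+\psi(\zeta(Y)).
\]
By \eqref{Nbound} and \eqref{psi}, $\re\Psi=O(1/L)$. On the outer arc, $\re\Psi=0$.
On the inner arc, Proposition \ref{p2} gives
\[
\re\Psi=c_0-\log|\zeta(Y)/Y^n|=c_0+O(\omega(Y)),\qquad c_0=L+\log\varrho .
\]
There $\omega(Y)=O(1/L)$, by \eqref{omega} and $n>L$. So $c_0=O(1/L)$.

The mean of $\omega(Y)$ is smaller than its maximum. The function
$(1+Y^2)/(1-Y^2)$ is meromorphic in $q<|z|<1/q$ and changes sign under
$z\mapsto1/z$. Its only poles are $\pm1$, and after division by $z$ both residues
equal $-1/\Theta'(0)$. By the residue theorem, its mean over each circle
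$|z|=\rho$, $q\le\rho<1$, is $1/\Theta'(0)$. With \eqref{deriv}, this yields
\begin{equation}\label{mean}
\int_0^\pi\omega(Y(qe^{i\theta}))\,d\theta=\frac\pi{n\Theta'(0)}\le\frac Cn .
\end{equation}

Put $z=e^{-t+i\theta}$, with $(\theta,t)$ in the rectangle $(0,\pi)\times(0,\ell)$.
We split
\[
\re\Psi=c_0t/\ell+W_1+W_2
\]
into bounded harmonic functions. Here $W_1$ has data $O(\omega(Y))$ on $t=\ell$ and
zero data on the other sides, while $W_2$ has data $O(1/L)$ on $\theta=0,\pi$ and
zero data on the other sides. We majorize $|W_1|$ by the Poisson integral, in the
infinite strip $0<t<\ell$, of the modulus of its data. By \eqref{mean},
\[
\int_0^\pi|\partial_tW_1(\theta,0)|\,d\theta
\le\frac1\ell\int_0^\pi|W_1(\theta,\ell)|\,d\theta\le\frac CL .
\]
Expanding $W_2$ in the functions $\sin(\nu\pi t/\ell)$, we get
\[
\int_\ell^{\pi-\ell}|\partial_tW_2(\theta,0)|\,d\theta
\le\frac C{L\ell}\int_\ell^\infty\sum_{\nu\ge1}\nu e^{-\nu\pi\theta/\ell}\,d\theta
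\le\frac CL .
\]
By the Cauchy--Riemann equations, $\im\Psi(e^{i\theta})$ differs from an affine
function by $O(1/L)$ on $[\ell,\pi-\ell]$. By Step 2, the same is true of
$n(\Theta(\theta)-\theta)$. At both ends of this interval,
$n(\Theta(\theta)-\theta)=O(1/L)$ by \eqref{deriv}. The affine function is thus
$O(1/L)$ throughout. Since $1/(nL)=\ell/L^2$, we have proved \eqref{Theta}.

\emph{Step 4: the shifts.}
The first assertion is \eqref{Theta} at $\theta=\theta_j^*$. For $0<u\le K/2$, we
have $\dn u/\cn u\le\sqrt2$ and $\jsc u\ge u$, so that $1/\sn u\le1+1/u$. Also
$K\le C(1+1/\ell)$, because $\min\{K,K'\}<2$. Using
$\jsc(K-u)\jsc u=\sqrt\kappa$ for $u>K/2$, we obtain, with $u=K\theta/\pi$,
\[
0<\frac d{d\theta}\log\jsc^2u=\frac{2K}\pi\,\frac{\dn u}{\sn u\,\cn u}
\le\frac C{\min\{\ell,\theta,\pi-\theta\}} .
\]
Integrating between $\theta_j^*$ and $\theta_j$ and applying \eqref{Theta} gives
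$|\log(a_j^*/a_j)|\le C/L^2$.
\end{proof}

\section{Application to finite element approximations}\label{FEM}

We return to \eqref{algebraic} and write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

\begin{corollary}\label{c:op}
Let $L\ge L_0$. For all $v\in V_h$ and $t\in\mathbb R$, the result of Algorithm
\ref{alg} satisfies
\[
\|\calA_h^t(\calA_h^{-\alpha}v-U_m)\|\le2ce^{-L}(1+C/L)\,\|\calA_h^{t-\alpha}v\| .
\]
No $r\in\calR_m$ gives such a bound with a constant below $2ce^{-L}(1-C/L)$ for all
symmetric operators with spectrum in $[\delta,\kappa\delta]$.
\end{corollary}

\begin{proof}
Expansion in eigenvectors shows that the best constant for $r$ is
$\max_{[1,\kappa]}|1-\lambda^\alpha r|$. This is at most $e^{d(R)}-1$ for $r=R$ and
at least $\tanh E_m$ for every $r$. Now apply \eqref{sharp}.
\end{proof}

Suppose that the meshes are quasi-uniform and that, for some $s\in(0,1]$, $\calA$ is
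an isomorphism of $H^{1+s}(\Omega)\cap H_0^1(\Omega)$ onto $H^{s-1}(\Omega)$. Let
$\beta\ge0$ and $\beta>s-\alpha$. Then $\|u-u_h\|\le C_1h^{2s}\|\calA^\beta f\|$ with
$C_1$ independent of $h$ and $f$, see \cite[Theorem 4.3]{BP}. Corollary \ref{c:op}
and \eqref{ellbound} show that, for small $h$ and $v=\pi_hf$, a bound of the same form
holds for $\|u-U_m\|$ as soon as
\[
m\ge s\pi^{-2}\log(16\kappa)\log(1/h).
\]

The same shifts can be used without symmetry.

\begin{corollary}\label{c:accr}
Let $L\ge L_0$, and let $\calA_h$ be a bounded operator on a complex Hilbert space
with
\begin{equation}\label{accr}
2\re(\calA_hv,v)\ge\delta\|v\|^2+(\kappa\delta)^{-1}\|\calA_hv\|^2
\qquad\hbox{for all }v .
\end{equation}
Then Algorithm \ref{alg} gives
\[
\|\calA_h^{-\alpha}v-U_m\|\le ce^{-L/2}(1+C/L)\,\|\calA_h^{-\alpha}v\| .
\]
No rational function of type $(m,m)$, even with complex coefficients, gives a
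constant below $ce^{-L/2}(1-C/L)$ for all operators satisfying \eqref{accr}.
\end{corollary}

\begin{proof}
We may take $\delta=1$. Condition \eqref{accr} says that
$\|\calA_h-\kappa\calI\|\le k\kappa$. By von Neumann's inequality, and by considering
scalars, the best constant for $r$ is the maximum of $|1-\lambda^\alpha r|$ on the
disc $\Delta=\{|\lambda-\kappa|\le k\kappa\}$. Reflection in $\partial\Delta$
exchanges $[-\infty,0]$ and $[1,\kappa]$. On the annulus it must then be
$z\mapsto q/\bar z$, so $\partial\Delta$ is the image of $|z|=\sqrt q$ under
$\Lambda$.

On this circle, \eqref{series} and Corollary \ref{c:circle} give
$1-\lambda^\alpha R=g(z)(1+O(e^{-L/2}))$. This function has modulus
$ce^{-L/2}(1+O(1/L))$ and winding number $n$. The upper bound follows. If $r$ had an
error on $\Delta$ below the least value of this modulus, then $r-R\not\equiv0$ would
have $2m+1$ zeros by Rouch\'e's theorem, which is impossible.
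\end{proof}

\section{Numerical examples}

The numbers in this section are evaluations of the formulas above and are not used in
the proofs. Table \ref{t1} lists numbers of solves for which \eqref{explicit} and
\eqref{ellbound} guarantee a given accuracy for every $\alpha\in(0,1)$.

\begin{table}[h]
\caption{Sufficient values of $m$.}\label{t1}
\begin{tabular}{|c|ccc|}
\hline
$\kappa$&$10^4$&$10^8$&$10^{12}$\\ \hline
$d(R)\le10^{-6}$&9&17&24\\
$d(R)\le10^{-12}$&18&31&45\\ \hline
\end{tabular}
\end{table}

For $m=1$, we have $\cos\theta_1=\alpha$, and the interior extrema of
$F=-\log(\lambda^\alpha R)$ are found from a quadratic equation. By the alternation
argument, $E_1$ lies between the values of $|F|$ at the end points and at these
extrema. Table \ref{t2} shows that they are already close in the lowest degree.

\begin{table}[h]
\caption{Extreme values of $|F|$ for $m=1$ and $\alpha=1/4$.}\label{t2}
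\begin{tabular}{|cc|ccc|}
\hline
$q$&$\kappa$&end points&interior&$2ce^{-L}$\\ \hline
$0.1$&$5.06$&$2.489\times10^{-3}$&$2.506\times10^{-3}$&$2.500\times10^{-3}$\\
$0.3$&$227.5$&$6.51\times10^{-2}$&$6.89\times10^{-2}$&$6.75\times10^{-2}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

For $0<\alpha<1$, the Pad\'e approximant used for one time step in \cite{DLP}
determines the best relative approximant of the same type on every interval
$[1,\kappa]$. A conformal map gives it exactly. The closed formula \eqref{formula}
reproduces its error, poles and zeros asymptotically as $L\to\infty$, uniformly in
the exponent and the condition number. The results concern the relative error. They do
not identify the best approximant for the absolute error, which may need fewer solves
when only the $L^2$-norm of the error matters.

\begin{thebibliography}{99}

\bibitem{AN} L.~Aceto and P.~Novati.
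Rational approximation to the fractional Laplacian operator in reaction-diffusion
problems. {\em SIAM J. Sci. Comput.}, 39:A214--A228, 2017.

\bibitem{Akh} N.~I. Akhiezer.
{\em Elements of the Theory of Elliptic Functions}. Amer. Math. Soc., 1990.

\bibitem{Apt} A.~I. Aptekarev.
Sharp constants for rational approximations of analytic functions.
{\em Sb. Math.}, 193:1--72, 2002.

\bibitem{BBL} B.~Beckermann, J.~Bisch, and R.~Luce.
On the rational approximation of Markov functions, with applications to the
computation of Markov functions of Toeplitz matrices. arXiv:2106.05098, 2021.

\bibitem{BBNOS} A.~Bonito, J.~P. Borthagaray, R.~H. Nochetto, E.~Ot\'arola, and
A.~J. Salgado. Numerical methods for fractional diffusion.
{\em Comput. Vis. Sci.}, 19:19--46, 2018.

\bibitem{BP} A.~Bonito and J.~E. Pasciak.
Numerical approximation of fractional powers of elliptic operators.
{\em Math. Comp.}, 84:2083--2110, 2015.

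\bibitem{DLP} B.~Duan, R.~D. Lazarov, and J.~E. Pasciak.
Numerical approximation of fractional powers of elliptic operators.
arXiv:1803.10055, 2018.

\bibitem{Dur} P.~L. Duren. {\em Univalent Functions}. Springer, 1983.

\bibitem{Ell} S.~W. Ellacott.
On the Faber transform and efficient numerical rational approximation.
{\em SIAM J. Numer. Anal.}, 20:989--1000, 1983.

\bibitem{EY} A.~Eremenko and P.~Yuditskii.
Comb functions. {\em Contemp. Math.}, 578:99--118, 2012.

\bibitem{Gaw} E.~S. Gawlik.
Rational minimax iterations for computing the matrix $p$th root.
arXiv:1903.06268, 2019.

\bibitem{HHT} N.~Hale, N.~J. Higham, and L.~N. Trefethen.
Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals.
{\em SIAM J. Numer. Anal.}, 46:2505--2523, 2008.

\bibitem{HT} N.~Hale and L.~N. Trefethen.
New quadrature formulas from conformal maps.
{\em SIAM J. Numer. Anal.}, 46:930--948, 2008.

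\bibitem{HLM} S.~Harizanov, R.~Lazarov, and S.~Margenov.
A survey on numerical methods for spectral space-fractional diffusion problems.
arXiv:2010.02717, 2020.

\bibitem{Hof20} C.~Hofreither.
A unified view of some numerical methods for fractional diffusion.
{\em Comput. Math. Appl.}, 80:332--350, 2020.

\bibitem{Hof21} C.~Hofreither.
An algorithm for best rational approximation based on barycentric rational
interpolation. {\em Numer. Algorithms}, 88:365--388, 2021.

\bibitem{Ken} A.~D. Kennedy.
Approximation theory for matrices. arXiv:hep-lat/0402037, 2004.

\bibitem{LV} O.~Lehto and K.~I. Virtanen.
{\em Quasiconformal Mappings in the Plane}. Springer, second edition, 1973.

\bibitem{SS} E.~B. Saff and H.~Stahl.
Asymptotic distribution of poles and zeros of best rational approximants to
$x^\alpha$ on $[0,1]$. {\em Banach Center Publ.}, 31:329--348, 1995.

\bibitem{Sta93} H.~Stahl.
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
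{\em Bull. Amer. Math. Soc.}, 28:116--122, 1993.

\bibitem{Sta03} H.~Stahl.
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
{\em Acta Math.}, 190:241--306, 2003.

\bibitem{Sze} G.~Szeg\H{o}.
{\em Orthogonal Polynomials}. Amer. Math. Soc., fourth edition, 1975.

\bibitem{Vab} P.~N. Vabishchevich.
Numerically solving an equation for fractional powers of elliptic operators.
{\em J. Comput. Phys.}, 282:289--302, 2015.

\bibitem{Zol} E.~I. Zolotarev.
Application of elliptic functions to questions of functions deviating least and most
from zero (in Russian). {\em Zap. Imp. Akad. Nauk St. Petersburg}, 30(5), 1877.

\end{thebibliography}
\end{document}
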